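\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\wh}{\widehat}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Short proofs for a sensitivity analysis of the average derivative effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average derivative effect (ADE) summarizes the effect of a continuous exposure in one number, but unmeasured confounding prevents its identification. Zhang (2025) bounded the ADE in closed form under an odds ratio sensitivity model and proved that debiased estimators of the bounds are asymptotically normal, arguing separately for continuous and binary outcomes. In this article, we give one short proof for both outcome types. The bounds follow from the product rule and from centering the outcome at its conditional median, and they hold for any type of outcome. The correction term in each estimator is a loss evaluated at an estimate of its minimizer. Integrating the slope of that loss gives an exact formula for the estimation error, from which both limit theorems follow under the original conditions.
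\end{abstract}

\section{Introduction}
\label{sec:intro}

Many observational studies concern an exposure that varies continuously, such as a price or an income. A natural question is how the mean outcome would respond if every unit's exposure were raised slightly. The average derivative effect (ADE) answers it \citep{Powell1989,Newey1993,Rothenhausler2019}. Since the exposure is not randomized, one would also like to know how far a hidden confounder could move the answer.

\citet{Zhang2025} addresses this with a continuous analogue of the marginal sensitivity model of \citet{Tan2006}. The main results there are closed-form bounds on the ADE (Propositions 1 and 2) and the asymptotic normality of their estimators (Theorems 3 and 4). The proofs start from three lemmas on the latent score and then split by outcome type. A continuous outcome is handled with a Lagrangian and complementary slackness, followed by a bias decomposition that rests on two lemmas about indicator functions. A binary outcome is handled with a second optimization and a second bias calculation. We know of no other proof of these results.

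The tools we use have precedents. For binary treatments, \citet{Dorn2023} expressed sharp bounds through conditional quantiles. \citet{DornGuoKallus} and \citet{Tan2022} connected such bounds to the minimum of a quantile loss, and \citet{DornYap} extended the approach to linear estimators. Our centering step is the device of subtracting a quantile and matching signs in \citet[Section 3.1]{DornGuoKallus}, which is the closest earlier work in method. \citet{Dalal2025} turn odds ratio models into likelihood ratio bounds between doses, and \citet[Proposition 2]{Rothenhausler2019} bound the confounding bias of the ADE through a difference of scores. The product form of the bias of the unconfounded estimator appears in \citet{Klyne2026} as well as in \citet{Zhang2025}. The principle that estimating an optimizer has no first-order effect on the optimal value is developed by \citet{Williamson2020}. None of the results of these papers is invoked in our proofs.

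Our contribution is the argument; the model, bounds and estimators are Zhang's. We obtain the three facts about the latent score together, by differentiating one change of measure (Section \ref{sec:model}). We solve the optimization problem with one inequality, valid for every outcome distribution (Section \ref{sec:opt}). We then observe that the two estimators have the same form, and read both limit theorems off a single identity (Section \ref{sec:est}). Complete proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Let $A$ be a continuous exposure, $X$ the observed confounders, $U$ the unobserved confounders, and $Y(a)$ the potential outcomes. We observe $n$ i.i.d.\ copies of $(Z,Y)$, where $Z=(A,X)$. The conditional densities of $A$ are $f(a\mid x)$ and $f(a\mid x,u)$. A prime denotes the derivative in the first argument, and $\norm{\cdot}$ is the $L_2$ norm.

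We write $s=f'(a\mid x)/f(a\mid x)$ for the observed score, $\mu=E[Y\mid Z]$ for the regression function, and $M$ for a conditional median of $Y$ given $Z$. The argument $Z$ is usually omitted. Throughout, $Y$ and $sY$ are integrable, so that the bounds are defined. Then $M$ is integrable too, since $|M|\le 2E[\,|Y|\mid Z]$ by Markov's inequality. We set $\psi_0=E[-sY]$.

\subsection{Estimand and assumptions}

The ADE is
\[
\theta=\lim_{\delta\to0}\delta^{-1}E[Y(A+\delta)-Y(A)].
\]
The following conditions are contained in Assumptions 1--4 of \citet{Zhang2025}.

\begin{assumption}[Consistency and latent ignorability]
\label{as:causal}
$Y=Y(A)$, and $\{Y(a)\}_a\indep A\mid X,U$.
\end{assumption}

\begin{assumption}[Regularity]
\label{as:reg}
(i) $f(a\mid x)$ is differentiable in $a\in\mathbb R$ and tends to $0$ as $|a|\to\infty$. (ii) $f(a\mid x,u)$ and $g(a,x,u)=E[Y(a)\mid X=x,U=u]$ are differentiable in $a$, and $g'$ is bounded.
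\end{assumption}

We need the usual integration by parts formula \citep{Powell1989}, and we prove a version in which the boundary terms vanish automatically.

\begin{lemma}
\label{lem:parts}
Suppose Assumption \ref{as:reg}(i) holds. If $k(a,x)$ is differentiable in $a$ wherever $f(a\mid x)>0$, and $E|k'|+E|sk|<\infty$, then $E[k'+sk]=0$.
\end{lemma}

\section{Sensitivity model}
\label{sec:model}

The strength of confounding is limited by a parameter $\gamma\ge0$.

\begin{assumption}[Marginal $\gamma$ sensitivity model]
\label{as:model}
For all $x,u$ and all doses $a,\tilde a$ at which $f(\cdot\mid x)$ is positive,
\begin{equation}
\label{eq:model}
e^{-\gamma|\tilde a-a|}\le\frac{f(\tilde a\mid x,u)\,f(a\mid x)}{f(a\mid x,u)\,f(\tilde a\mid x)}\le e^{\gamma|\tilde a-a|}.
\end{equation}
\end{assumption}

By Bayes' rule, the ratio in \eqref{eq:model} is the likelihood ratio of $U$ between the strata $(\tilde a,x)$ and $(a,x)$. The regression function thus changes with the dose for two reasons: the dose has an effect, and the distribution of $U$ shifts. The product rule separates the two and yields the next lemma.

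\begin{lemma}
\label{lem:score}
Under Assumptions \ref{as:causal}--\ref{as:model}, the latent score $S=f'(A\mid X,U)/f(A\mid X,U)$ satisfies $\theta=E[-SY]$ and
\begin{equation}
\label{eq:constraints}
|S-s|\le\gamma,\qquad E[S\mid Z]=s.
\end{equation}
\end{lemma}

\section{Solving the optimization problem}
\label{sec:opt}

Lemma \ref{lem:score} leads to the problem posed by \citet{Zhang2025}: maximize or minimize $E[-SY\mid Z]$ subject to \eqref{eq:constraints}, and average over $Z$. As in that paper, $U$ is unrestricted, so $S$ may depend on $Y$.

Let $p_+$, $p_-$ and $p_0$ be the conditional probabilities given $Z$ of $Y>M$, $Y<M$ and $Y=M$. With the convention $0/0=0$, define
\[
W=\sign(Y-M)+\frac{p_--p_+}{p_0}\,\ind_{\{Y=M\}}.
\]

\begin{proposition}
\label{prop:bounds}
For any outcome distribution, the maximum is attained at $S=s-\gamma W$ and the minimum at $S=s+\gamma W$. The averaged optimal values are
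\[
\psi_{\max}=\psi_0+\gamma E|Y-M|,\qquad \psi_{\min}=\psi_0-\gamma E|Y-M|.
\]
Under Assumptions \ref{as:causal}--\ref{as:model}, therefore, $\psi_{\min}\le\theta\le\psi_{\max}$.
\end{proposition}

If $Y$ has no conditional point masses, then $W=\sign(Y-M)$ has conditional mean zero, and so $E|Y-M|=E[Y(\ind_{\{Y>M\}}-\ind_{\{Y<M\}})]$. If $Y$ is binary, we may take $M=\ind_{\{\mu>1/2\}}$, which gives $W=(Y-\mu)/\max\{\mu,1-\mu\}$ and $E|Y-M|=E[\min\{\mu,1-\mu\}]$. These two cases are Propositions 1 and 2 of \citet{Zhang2025}.

\section{Estimation and inference}
\label{sec:est}

We first rewrite each of Zhang's correction terms as $L(Y,q_0)$, for a loss $L$ and a nuisance function $q_0$ of $Z$. We write $\dot L(y,q)$ for the slope of $L$ in $q$.

\subsection{Continuous outcome}

Here the correction term is $(Y-M)(\ind_{\{Y>M\}}-\ind_{\{Y<M\}})$, which equals $|Y-M|$. So we take $L(y,q)=|y-q|$ and $q_0=M$. If $F(\cdot\mid Z)$ is the conditional distribution function of $Y$, then $F(M\mid Z)=1/2$ and
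\begin{equation}
\label{eq:cont}
\dot L(Y,q)=\sign(q-Y),\qquad E[\dot L(Y,q)\mid Z]=2\{F(q\mid Z)-F(q_0\mid Z)\}.
\end{equation}
Writing a difference of absolute losses as the integral of this slope is the idea behind the identity of \citet{Knight1998}.

\subsection{Binary outcome}

Here \citet{Zhang2025} fixes $t>0$ and replaces $\min\{p,1-p\}$ by the smooth function
\[
h_t(p)=-t^{-1}\log\bigl(e^{-tp}+e^{-t(1-p)}\bigr),
\]
which is smaller by at most $\log(2)/t$. Since $h_t'(p)=\tanh\{t(1/2-p)\}$, we have $-t\le h_t''\le0$. The correction term is $h_t(\mu)+h_t'(\mu)(Y-\mu)$. So we take $L(y,q)=h_t(q)+h_t'(q)(y-q)$ and $q_0=\mu$. This loss is the scoring rule that \citet{Savage1971} associates with a concave function. It satisfies
\begin{equation}
\label{eq:bin}
\dot L(Y,q)=h_t''(q)(Y-q),\qquad E[\dot L(Y,q)\mid Z]=h_t''(q)(q_0-q).
\end{equation}

\subsection{Asymptotic normality}

For either outcome type, define
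\[
\psi_\pm=\psi_0\pm\gamma E[L(Y,q_0)],\qquad \phi_\pm=\mu'-s(Y-\mu)\pm\gamma L(Y,q_0).
\]
For a continuous outcome, $\psi_+$ and $\psi_-$ are $\psi_{\max}$ and $\psi_{\min}$. For a binary outcome, they are the smoothed bounds $\psi_0\pm\gamma E[h_t(\mu)]$.

The expression $\mu'-s(Y-\mu)$ is the uncentered efficient influence function of $\psi_0$ \citep{Newey1993}. The loss also explains the remaining term of $\phi_\pm$, without any need to differentiate the median. We record this fact, although the main theorem does not depend on it.

\begin{proposition}
\label{prop:eif}
Suppose that $Y$ is binary, or that it is continuously distributed given $Z$ with a unique conditional median and $E[Y^2]<\infty$. In the nonparametric model, $E[L(Y,q_0)]$ has uncentered efficient influence function $L(Y,q_0)$.
\end{proposition}

Given estimates $\wh\mu$, $\wh s$ and $\wh q$, where $\wh q=\wh M$ for a continuous outcome and $\wh q=\wh\mu$ for a binary one, Zhang's estimators are
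\[
\wh\psi_\pm=\frac1n\sum_{i=1}^n\wh\phi_\pm(Z_i,Y_i),\qquad
\wh\phi_\pm=\wh\mu'-\wh s\,(Y-\wh\mu)\pm\gamma L(Y,\wh q).
\]
The main theorem below contains Theorems 3 and 4 of \citet{Zhang2025}.

\begin{theorem}
\label{thm:main}
Let Assumption \ref{as:reg}(i) hold and let $E[Y^2]<\infty$. Suppose that the nuisance estimates are computed on an independent sample, that $\mu,\mu',s,q_0$ and their estimates are almost surely bounded by a constant $K$, and that
\[
\norm{\wh\mu-\mu}+\norm{\wh\mu'-\mu'}+\norm{\wh s-s}+\norm{\wh q-q_0}=o_p(n^{-1/4}).
\]
For a continuous outcome, suppose also that the density of $Y$ given $Z$ is bounded by $K$. Then, for either outcome type and either sign,
\begin{equation}
\label{eq:clt}
\sqrt n\,(\wh\psi_\pm-\psi_\pm)=\frac1{\sqrt n}\sum_{i=1}^n\{\phi_\pm(Z_i,Y_i)-\psi_\pm\}+o_p(1)\ \stackrel{d}{\to}\ N(0,\Var(\phi_\pm)).
\end{equation}
\end{theorem}

The outcome type enters the proof only through the following consequence of \eqref{eq:cont} and \eqref{eq:bin}. For $|q|\le K$,
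\begin{equation}
\label{eq:slope}
|\dot L(Y,q)|\le c,\qquad \bigl|E[\dot L(Y,q)\mid Z]\bigr|\le c\,|q-q_0|,
\end{equation}
where $c=\max\{1,2K\}$ for a continuous outcome and $c=t(1+K)$ for a binary one.

\begin{remark}
Theorem \ref{thm:main} makes explicit two conventions of the original statements. First, for $\gamma>0$, the condition $E[Y^2]<\infty$ says only that the limiting variances are finite, because $\phi_+-\phi_-=2\gamma|Y-M|$ in the continuous case. Second, $\wh\mu'$ is the derivative of $\wh\mu$, as the integration by parts in the original proof also requires. An unrelated estimate such as $\mu'+n^{-1/3}$ would meet the rate condition and yet shift the scaled error by $n^{1/6}$.
\end{remark}

\subsection{Confidence intervals and bands}

The proof also shows that $\norm{\wh\phi_\pm-\phi_\pm}=o_p(1)$. By Markov's inequality and the triangle inequality, the sample standard deviations of $\wh\phi_\pm$ and $\phi_\pm$ then differ by $o_p(1)$, so the plug-in variances used in Wald intervals are consistent. The remainder in \eqref{eq:clt} is affine in $\gamma$, so it is $o_p(1)$ uniformly over any bounded interval of $\gamma$. Applying \eqref{eq:clt} fold by fold covers cross-fitting with a fixed number of equal folds.

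\section{Discussion}
\label{sec:disc}

We have derived the bounds and limit theorems of \citet{Zhang2025} without Lagrange multipliers, lemmas on indicator functions, or parallel proofs for the two outcome types. The argument gives slightly more than the original. Lemma \ref{lem:score} does not require $f'(a\mid x,u)$ to be continuous or bounded. Proposition \ref{prop:bounds} covers counts and outcomes of mixed type, and in every case the half-width of the bounds is $\gamma$ times the mean absolute deviation of $Y$ about its conditional median. Like the original, it concerns the optimization problem \eqref{eq:constraints}. We do not address the separate question of whether a full-data distribution satisfying Assumptions \ref{as:causal}--\ref{as:model} attains the bounds.

\appendix

\section{Proof of results in Section \ref{sec:prelim}}

We use the fundamental theorem of calculus in the following form: a function that is differentiable at every point of a compact interval, with integrable derivative, is an indefinite integral of that derivative \citep[Theorem 7.21]{Rudin1987}.

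\begin{proof}[Proof of Lemma \ref{lem:parts}]
For almost every $x$, both $k'f$ and $skf$ are integrable in $a$, where $f=f(\cdot\mid x)$. Fix such an $x$ and a component interval $I$ of the open set $\{f>0\}$. Since $(kf)'=(k'+sk)f$ is integrable, $kf$ has a limit at each end of $I$. At each end $\log f\to-\infty$, so $s=(\log f)'$ is not integrable there. But $s\cdot kf$ is integrable, so both limits of $kf$ are zero. Hence $\int_I(k'+sk)f\,da=0$. Sum over $I$ and average over $x$.
\end{proof}

\section{Proof of results in Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:score}]
By Assumption \ref{as:causal}, $E[Y(A+\delta)\mid A,X,U]=g(A+\delta,X,U)$. Bounded convergence then gives $\theta=E[g'(A,X,U)]$.

Fix $z=(a,x)$ with $f(a\mid x)>0$, and write $E_z$ for expectation given $Z=z$. For small $\delta$, let $\rho_\delta$ be the ratio in \eqref{eq:model} at $\tilde a=a+\delta$ and $u=U$. By Bayes' rule,
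\begin{equation}
\label{eq:tilt}
1=E_z[\rho_\delta],\qquad \mu(a+\delta,x)=E_z[\rho_\delta\,g(a+\delta,x,U)].
\end{equation}
For almost every $x$, $E_z|g(a,x,U)|$ is finite at some dose. It is then finite at every dose with $f(a\mid x)>0$, by \eqref{eq:model} and the bound on $g'$.

We have $\rho_0=1$ and $|\rho_\delta-1|\le e^{\gamma|\delta|}-1$, and the derivative of $\rho_\delta$ at $\delta=0$ is $S-s$. Thus $|S-s|\le\gamma$. Moreover, the difference quotients of both integrands in \eqref{eq:tilt} are dominated by a constant multiple of $1+|g(a,x,U)|$. Differentiating \eqref{eq:tilt} at $\delta=0$ therefore gives
\[
0=E_z[S-s],\qquad \mu'(z)=E_z[g'+(S-s)g].
\]
The first identity completes \eqref{eq:constraints}. The second shows that $\mu'$ is integrable, with $E[\mu']=\theta+E[(S-s)Y]$. Lemma \ref{lem:parts} gives $E[\mu']=E[-sY]$, and so $\theta=E[-SY]$.
\end{proof}

\section{Proof of results in Section \ref{sec:opt}}

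\begin{proof}[Proof of Proposition \ref{prop:bounds}]
If $S$ satisfies \eqref{eq:constraints}, then $E[(s-S)M\mid Z]=0$, so
\[
\bigl|E[-SY\mid Z]-E[-sY\mid Z]\bigr|=\bigl|E[(s-S)(Y-M)\mid Z]\bigr|\le\gamma E[\,|Y-M|\mid Z].
\]
Since $M$ is a median, $p_\pm\le1/2\le p_\mp+p_0$, and hence $|p_--p_+|\le p_0$. It follows that $|W|\le1$ and $E[W\mid Z]=0$, so $S=s\mp\gamma W$ satisfies \eqref{eq:constraints}. These two choices attain the two extremes, because $W(Y-M)=|Y-M|$. Averaging over $Z$ gives the optimal values, and Lemma \ref{lem:score} gives the bounds on $\theta$.
\end{proof}

\section{The efficient influence function}

\begin{proof}[Proof of Proposition \ref{prop:eif}]
Let $P$ be the law of $(Z,Y)$, and let $dP_\epsilon=(1+\epsilon G)\,dP$ with $G$ bounded and of mean zero. Such scores are dense in the nonparametric tangent space. Let $q_\epsilon$ be the nuisance function under $P_\epsilon$, and put $\ell_\epsilon=L(Y,q_\epsilon)$. We must show that
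\[
R_\epsilon=E_\epsilon[\ell_\epsilon]-E[\ell_0]-\epsilon E[G\ell_0]=E[(1+\epsilon G)(\ell_\epsilon-\ell_0)]
\]
is $o(\epsilon)$. The mean slopes in \eqref{eq:cont} and \eqref{eq:bin} are nonpositive for $q<q_0$ and nonnegative for $q>q_0$. So $q_0$ minimizes the expected loss under $P$, and likewise $q_\epsilon$ does under $P_\epsilon$. This gives $\epsilon E[G(\ell_\epsilon-\ell_0)]\le R_\epsilon\le0$. As $\dot L$ is bounded between $q_0$ and $q_\epsilon$, it suffices that $E|q_\epsilon-q_0|\to0$.

The conditional likelihood ratio of $P_\epsilon$ to $P$ given $Z$ is $1+O(\epsilon)$, uniformly. For a binary outcome, this gives $q_\epsilon-q_0=O(\epsilon)$. For a continuous outcome, it gives $F(q_\epsilon\mid Z)\to1/2$, so $q_\epsilon\to q_0$ by uniqueness of the median. The convergence is dominated, since $|q_\epsilon|\le2E_\epsilon[\,|Y|\mid Z]\le4E[\,|Y|\mid Z]$ for small $\epsilon$.
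\end{proof}

\section{Asymptotic normality}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:parts} gives $E[\mu']=\psi_0$, so $\phi_\pm$ has mean $\psi_\pm$. It also has finite variance. Put $T=\wh\phi_\pm-\phi_\pm$. By the central limit theorem, it suffices to show that $n^{-1/2}\sum_iT_i=o_p(1)$.

As usual with sample splitting \citep{Chernozhukov2018}, we condition on the training sample, and all expectations and norms below are conditional on it. The $T_i$ are then i.i.d., so
\begin{equation}
\label{eq:second}
E\Bigl[\Bigl(n^{-1/2}\sum_{i=1}^nT_i\Bigr)^2\Bigr]\le\norm{T}^2+n\,(E[T])^2.
\end{equation}
With $d=\wh\mu-\mu$ and $r=\wh s-s$, we have the exact identity
\[
T=(d'+sd)-r(Y-\mu)+rd\pm\gamma\int_{q_0}^{\wh q}\dot L(Y,q)\,dq.
\]
The first term has mean zero by Lemma \ref{lem:parts}, and the second has mean zero given $Z$. In the last term, take the expectation given $Z$ under the integral and apply the second bound in \eqref{eq:slope}. With the Cauchy--Schwarz inequality for $rd$, this yields
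\[
|E[T]|\le\norm{r}\,\norm{d}+\tfrac12\gamma c\,\norm{\wh q-q_0}^2=o_p(n^{-1/2}).
\]
Next, use $|s+r|\le K$ and the first bound in \eqref{eq:slope}, and split $r(Y-\mu)$ according to whether $|Y-\mu|\le n^{1/4}$. This yields
\[
\norm{T}\le\norm{d'}+K\norm{d}+\gamma c\,\norm{\wh q-q_0}+n^{1/4}\norm{r}+2K\norm{(Y-\mu)\ind_{\{|Y-\mu|>n^{1/4}\}}}=o_p(1),
\]
where the last term tends to zero because $E[Y^2]<\infty$.

The right side of \eqref{eq:second} is therefore $o_p(1)$. By Markov's inequality, the conditional probability that $|n^{-1/2}\sum_iT_i|$ exceeds a fixed positive number is $o_p(1)$. By bounded convergence, the unconditional probability tends to zero.
\end{proof}

\end{document}
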